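# Discovering conflicting groups among adversarial neutral nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a signed network most nodes take no side in a given conflict, but there is no reason to expect them to behave randomly. We study the recovery of $k$ conflicting groups when an adversary chooses which nodes take part and the distribution of every edge. Only afterwards do the participants choose their groups, uniformly at random. Given the groups, edges are independent and present with probability at most $p$, and sharing a group raises the expected sign of a pair by a common amount $\Omega(p)$. We prove that, for every fixed $\varepsilon>0$, a polynomial-time algorithm outputs a list that contains every group exactly, with high probability, whenever the expected group size $\ell$ satisfies $p\ell^2\ge n^{1+\varepsilon}$. Up to the factor $n^\varepsilon$, this is the spectral threshold for two groups in a purely random network. For $p=1$, all but $n^{1/2+\varepsilon}$ of the nodes may have worst-case edges, including their edges to the groups, and the exponent $1/2$ is optimal under the planted clique conjecture. The algorithm combines a spectral sieve, built from entrywise products of adjacency rows, with sum-of-squares rounding.

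## 1 Introduction

Signed networks record whether each interaction is friendly or hostile. A basic task is to find groups that are friendly inside and hostile to each other. It was formulated by Bonchi et al. [4] for two groups and by Tzeng, Ordozgoiti and Gionis [17] for $k$ groups. It differs from graph partitioning because most nodes are neutral and belong to no group.

Tzeng et al. test their methods on the modified signed stochastic block model (m-SSBM), where the neutral nodes have independent, unbiased edges. They leave open the question of recovery guarantees in this model. They also observe that methods rank differently on real and on synthetic networks, and suggest that real networks have structure that the model lacks.

In this paper we give a recovery guarantee that allows such structure to be adversarial. We take a node to be neutral if its edges do not depend on *who sides with whom*. An adversary picks the participants and designs the network. The participants then pick sides at random, which shifts the signs of the edges between them.

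Recovery in this setting is difficult for three reasons. First, the adversary can plant exact imitations of the conflict, so one can only ask for a list of candidates. Second, the conflict can be one of about $n^2/\ell^2$ directions with the same eigenvalue, which is almost $n$ directions near the threshold. Third, a network can contain $n^{\Omega(\log n)}$ perfect conflicts, each leaving every other node exactly undecided (Proposition 1). A short list therefore cannot be obtained from these properties alone.

We show that the random choice of sides is enough. Theorem 1 lists the groups in polynomial time when $p\ell^2\ge n^{1+\varepsilon}$ and the shift is $\Omega(p)$. Its core is a statement about matrices (Theorem 2). Take any symmetric matrix $W$ with bounded entries and any set of at least $n^{1/2+\varepsilon}$ coordinates. Put random signs $x$ on these coordinates and zeros elsewhere. Then $x$ can be listed in polynomial time from $xx^T+W$. The whole input contains one random bit per participant. To our knowledge, earlier algorithms at this scale need either a random location for the planted set or random edges between it and the rest.

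Our approach rests on one observation. The entrywise product of three rows of participants contains $\pm x$, whereas the product of three rows of $W$ is almost orthogonal to $x$. Suppressing the directions in which such products vary most therefore removes structure that the adversary built, and keeps $x$. We turn this into a sieve that repeatedly discards most neutral nodes, and we finish with a semidefinite program. The exponent of the running time is a very large constant, so our contribution is theoretical.

## 2 Related work

**Conflicting groups.** Bonchi et al. [4] and Tzeng et al. [17] round a leading eigenvector, and Bhaskara et al. [2] approximate the two-group objective within $\tilde O(n^{1/3})$. These are guarantees on an objective and do not imply recovery. Recovery results for signed and labeled block models [7, 18] assume that all edges are drawn from the block model.

**Semirandom planted clique.** In the model of Feige and Kilian [11], the edges outside a planted clique are adversarial, but the edges leaving it are random. Polynomial-time list recovery was obtained near size $n^{2/3}$ by Charikar et al. [6], at $n^{1/2+\varepsilon}$ by Buhai et al. [5], and at $\sqrt n\log^2n$ by Błasiok et al. [3]. The last work is closest to ours, and we borrow from it the use of entrywise products of three rows. Its analysis needs the random cut to make these products nearly orthogonal. Our cut is adversarial, and the products may all be parallel. The two models are incomparable, since their adversary acts after the random choices and ours before.

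**Hosted and robust models.** David and Feige [8] plant a random coloring of all nodes in an adversarial expander. We follow their order of moves, but we assume no expansion, and the planted part may be tiny and placed by the adversary. Robust algorithms for block models [10, 14] reach the Kesten–Stigum threshold [9] when a small constant fraction of the nodes or edges is corrupted. Here the adversary may control a $1-o(1)$ fraction of the nodes.

**Sum-of-squares rounding.** Minimizing a norm so that a pseudo-distribution covers the planted solution is an idea from list-decodable learning [12]. Our rounding by Gaussian contractions adapts that of Ma, Shi and Steurer [15].

## 3 Preliminaries

We denote by $A\in\{-1,0,1\}^{n\times n}$ the signed adjacency matrix of a network on $V=[n]$. We write $M_{R,N}$ for a submatrix and $x_N$ for a subvector. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. We use $\circ$ for the entrywise product, and recall that $0\preceq M\preceq M'$ implies $M^{\circ3}\preceq M'^{\circ3}$. Constants may depend on the fixed parameters of our theorems, $\tilde O$ hides powers of $\log n$, and "w.h.p." means with probability $1-o(1)$.

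We use three standard inequalities.

* *Matrix Bernstein* [16]. Let $X_j$ be independent centered symmetric $d\times d$ matrices with $\|X_j\|\le b$, and let $v=\|\sum\mathbb EX_j^2\|$. Then $\Pr(\|\sum X_j\|\ge u)\le2d\exp(-u^2/(2v+2bu/3))$.
* *Gaussian series* [16]. For symmetric $d\times d$ matrices $B_j$ and independent standard Gaussians $g_j$, we have $\mathbb E\|\sum g_jB_j\|\le(2\|\sum B_j^2\|\log2d)^{1/2}$.
* *Contraction* [13]. For independent uniform signs $x_u$ and a 1-Lipschitz $\varphi$ with $\varphi(0)=0$, we have $\mathbb E\sup_f\sum x_u\varphi(f_u)\le\mathbb E\sup_f\sum x_uf_u$ over any bounded set of vectors $f$.

A degree-$d$ *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$, with $\tilde{\mathbb E}1=1$, that is nonnegative on squares. It satisfies the identity $f=0$ if it vanishes on all multiples of $f$ of degree at most $d$. Pseudo-expectations obey the Cauchy–Schwarz inequality, and for constant $d$ one can optimize over them by semidefinite programming [1]. As is customary, we ignore exponentially small numerical errors.

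**Note.** All omitted proofs are given in the supplementary material below.

## 4 Problem formulation

Our model has parameters $k\ge2$, $p\in(0,1]$ and $\mu>0$. A network is generated in three steps.

1. An adversary chooses a set $S\subseteq V$ of participants. For each pair of nodes not contained in $S$, it chooses a distribution on $\{-1,0,1\}$. For each pair in $S$ it chooses two, one for "same group" and one for "different groups". The mean of the first exceeds that of the second by $\mu$. Every distribution is nonzero with probability at most $p$.
2. Each participant independently joins one of $S_1,\dots,S_k$, uniformly at random.
3. The entries $A_{i,j}$, $i<j$, are drawn independently from the appropriate distributions.

We write $\ell=|S|/k$. For $p=1$, the edges at the neutral nodes can be completely arbitrary, provided that they are fixed before step 2. Our main result is the following.

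**Theorem 1** *Fix $\varepsilon,\beta>0$. There is a randomized polynomial-time algorithm that, given $A$, $p$ and $\mu$, outputs a list of node sets with the following property. For every $k$ and every adversary, if $\mu\ge\beta p$ and $p\ell^2\ge n^{1+\varepsilon}$, then with probability $1-n^{-\omega(1)}$ the list contains each of $S_1,\dots,S_k$.*

A list cannot be avoided, since the adversary can build $\lfloor n/|S|\rfloor-1$ disjoint imitations of the planted conflict. We derive Theorem 1 from a statement about two groups.

**Theorem 2** *Fix $\varepsilon>0$ and $L\ge1$. Let $S\subseteq[n]$ have size $s$, with $ps^2\ge n^{1+\varepsilon}$ and $p\in(0,1]$. Let $x$ have independent uniform signs on $S$ and zeros elsewhere. Let*
$$Y=Y^\circ+E,\qquad Y^\circ=xx^T+W,$$
*where $W$ is a fixed symmetric matrix, and the entries of $W$ and $Y^\circ$ lie in $[-L,L]$. Assume that $E$ is symmetric with zero diagonal. Assume also that, given $x$, its entries above the diagonal are independent and centered, have variance at most $L^2/p$ and magnitude at most $2L/p$, and that the law of $E_{i,j}$ depends on $x$ only through $x_ix_j$. Then a randomized polynomial-time algorithm, given $Y$, outputs a list that contains $x$ with probability $1-n^{-\omega(1)}$.*

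**Proof of Theorem 1:** Fix two groups $S_a,S_b$. Condition on their union, which has size at least $\ell$ except with probability $e^{-\Omega(\ell)}$, and on all other groups. Then $x=\mathbf 1_{S_a}-\mathbf 1_{S_b}$ has independent uniform signs on the union. Within the union, the indicator of "same group" is $(1+x_ix_j)/2$, and no other pair has a distribution that depends on $x$. Hence $Y=(2/\mu)A$ satisfies Theorem 2 with $L=2/\beta$, where $W_{i,i}=-x_i^2$. We output both sign classes of every listed vector, and take a union bound over the groups. $\square$

The proof shows that the adversary may even know the union $S_a\cup S_b$ and all other groups. Only one bit per node of these two groups has to be hidden from it.

## 5 Proposed approach

We now work in the setting of Theorem 2. We may assume $\varepsilon\le1/2$, and that $s$ is known, since all values can be tried. We call $x_j$ the *label* of $j$, and set
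$$q=\frac1{\log n},\qquad\gamma=n^{\varepsilon/1200},\qquad\nu=\sqrt{n/p}\,\log n,\qquad\tau=\sqrt s\log^2n .$$
Then
$$\nu=\tilde O(sn^{-\varepsilon/2}),\qquad\tau\sqrt n=\tilde O(s^{3/2}n^{-\varepsilon/2}).\tag{1}$$
By matrix Bernstein, $E$ and any given block of it have norm at most $\nu$ w.h.p. To *denoise* a block of $Y$ is to compute a matrix $\hat Y$, with entries in $[-L,L]$, that is nearest to it in spectral norm. If the noise on the block has norm at most $\nu$, then $\hat Y$ is within $2\nu$ of the same block of $Y^\circ$.

**Samples and guesses.** The algorithm keeps a *pool* $P$ of unused nodes, initially $V$. It removes nodes in two ways. A *sample* takes each pool node independently with probability $q$. A *seed* is a single guessed node. There are $O(1)$ such operations, so w.h.p. the pool always contains $(1-o(1))s$ participants. We consider only histories in which this holds.

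The algorithm makes $O(1)$ guesses, each with $n^{O(1)}$ possible values, and tries all combinations. It suffices to exhibit one good combination. We let a *guide* choose it. The guide knows $S$ and $W$, but it never sees the label of a pool node.

**Twins.** For each pair in $S$, draw two values $Y^+_{i,j}$ and $Y^-_{i,j}$ in advance, and let $Y_{i,j}=Y_{i,j}^{x_ix_j}$. A participant $j$ in the pool has two *twins*: the rows that it would have on the removed nodes if $x_j=1$ and if $x_j=-1$. The *history* consists of the removed nodes, their labels, and the values drawn for pairs with a removed endpoint. Given the history, the labels in the pool are independent and uniform.

**Lemma 1** *Consider a run of consecutive operations in which the algorithm computes only from entries among the nodes removed in that run. Suppose that the guide's choices are unaffected by negating the labels of all these nodes. Then, given the history before the run, this negation preserves the law of the run and all computed objects. On these nodes, it exchanges the two twins of every participant in the pool.*

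**Proof:** The labels are uniform and independent of the values $Y^\pm$. Products of two negated labels do not change. The twin of $j$ with label $\xi$ has entry $Y_{j,u}^{\xi x_u}$ at a participant $u$. $\square$

We need two facts about samples. Call a vector *neutral* if its inner product with every entrywise product of at most five rows of $W$ is at most $\tau$ in absolute value. Repeated rows and the empty product are allowed.

**Lemma 2** *Let $C$ be a sample and $t=|S\cap C|$. W.h.p., $x_C$ is neutral, and for every $T\subseteq S\cap C$ there is $\omega\in[0,1]^T$ such that $\omega\circ x$ is neutral and*
$$\textstyle\sum_u\omega_u\ge t-2|(S\cap C)\setminus T|-o(t).$$

The set $T$ may depend on the labels. This lets us keep using neutrality after the algorithm has discarded some participants.

**Lemma 3** *Let $(y_j)_{j\in\mathcal A}$ be fixed vectors in $[-L,L]^d$, with $d\le n$. Let $R$ contain each $j\in\mathcal A$ independently with probability $q$. W.h.p.,*
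$$\textstyle\sum_{j\in\mathcal A}y_jy_j^T\preceq\frac2q\big(\sum_{j\in R}y_jy_j^T+n\log^2n\cdot I\big).$$

Our scheme is Algorithm 1. Its subroutine Estimate is presented in the next section.

> **Algorithm 1:** ListConflicts$(Y)$
> 1. Split $V$ at random into $\lceil\log^2n\rceil$ batches. Do the following for each batch and each combination of guesses.
> 2. With the batch as the initial pool, run Estimate a large constant number of times.
> 3. Average a guessed subset of the outputs on the final pool. Round each entry to $\{-1,0,1\}$, and put zeros on the removed nodes.
> 4. Extend this vector to the nodes outside the batch by one matrix–vector product and rounding. Extend it back to the batch in the same way, and list the result.

## 6 Sieving and rounding

We first shrink the set of candidates to a size close to $s$ (Section 6.1). We then extract a vector that correlates with $x$ (Section 6.2).

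### 6.1 Spectral sieve

A *test*, built during a run, accepts or rejects a pool node $j$. It reads only the entries among the nodes removed in that run, and those between these nodes and $j$. Its *width* is the number of pool nodes that it accepts. It *misses* a participant in the pool if it rejects at least one of its twins.

Let $m_h=n\gamma^{-h/3}$, and let $h^*=O(1/\varepsilon)$ be the least $h\ge0$ with $m_h<s\gamma^{12}$.

> **Algorithm 2:** Sieve$(h,\delta)$
> If $h=0$, accept every node. Otherwise let $m=m_{h-1}$ and $\theta=s^2/(m\gamma^9)$. Perform $r$ rounds, where $2(1-1/1600)^r\le\delta/4$, and accept a node if some round does. One round is as follows.
> 1. Build $\mathcal T\leftarrow$ Sieve$(h-1,\delta/6400)$.
> 2. Draw samples $C$ and $H$. Let $N\subseteq C$ and $R\subseteq H$ be the nodes that $\mathcal T$ accepts.
> 3. Denoise $Y_{R,N}$ to get $\hat Y$. Let $F$ project onto its right singular vectors with singular value in $[s/\gamma,s\gamma]$. Set
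> $$Q=\tfrac1m\big(\hat Y^T\hat Y+(s/\gamma)^2I\big),\quad\Sigma=\big(\tfrac1mF\hat Y^T\hat YF\big)^{\circ3},\quad M=(I+\Sigma/\theta)^{-1},$$
> $$\Gamma(y_1,\dots,y_6)=\big\langle Fy_1\circ Fy_2\circ Fy_3,\;M(Fy_4\circ Fy_5\circ Fy_6)\big\rangle .$$
> 4. Guess five seeds. Accept $j$ if $\mathcal T$ accepts $j$ and $j$ has a jump, as defined below.

**Definition 1** *For $J\subseteq[6]$ and vectors placed in the slots $J$ of $\Gamma$, let $\Phi_J$ be the expectation of $\Gamma^2$ when the other slots hold independent $\mathcal N(0,Q)$ vectors. A node $j$ has a jump if, for some $J$ and $a\in J$,*
$$\Phi_J>\sqrt\gamma\,\Phi_{J\setminus\{a\}}$$
*when slot $a$ holds $Y_{j,N}$ and the slots $J\setminus\{a\}$ hold the rows, on $N$, of some distinct seeds.*

Each $\Phi_J$ is a contraction of tensors of constant order, and is computable in polynomial time.

The idea is that $\Gamma$ is small on six typical rows, and is large with constant probability on six rows of participants. As we insert participants one by one, one of them must cause a jump. The adversary may arrange that only one twin of a node jumps. However, Lemma 1 makes both twins equally likely to do so, and a few rounds catch both.

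**Lemma 4** *Let $0\le h\le h^*$, and let $\delta\in(0,1]$ be constant. There is a guide for Sieve$(h,\delta)$ that satisfies the hypothesis of Lemma 1, under which the test has width at most $m_h$ w.h.p. and misses at most $\delta s$ participants in expectation. This holds conditionally on any earlier history.*

### 6.2 Randomized rounding

Let $\kappa=n^{-\varepsilon/3}$. Given a sample $C$, a set $N\subseteq C$, an integer $t$, and the denoised block $\hat Y$ of $Y_{C,C}$, we consider the following program. It ranges over degree-40 pseudo-expectations in variables $(z_u)_{u\in C}$:
$$\begin{aligned}\text{minimize}\quad&\|\tilde{\mathbb E}zz^T\|_F\\ \text{subject to}\quad&\text{the identities }z_u^3=z_u\text{ and }\|z\|^2=t,\\&\tilde{\mathbb E}\|\hat Yz-tz\|^2\le\kappa^2t^3,\qquad\tilde{\mathbb E}\,z_N^T\hat Y_{N,N}z_N\ge t^2/2 .\end{aligned}\tag{2}$$
It relaxes the search for a discrete eigenvector that has a large quadratic form on $N$.

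> **Algorithm 3:** Estimate
> 1. Build $\mathcal T\leftarrow$ Sieve$(h^*,10^{-5}/L)$. Draw samples $C$ and $H$, and let $N\subseteq C$ be the accepted nodes.
> 2. Guess $t\in[n]$ and solve (2). Let $Z=\tilde{\mathbb E}zz^T/t$.
> 3. Guess a power of two $\lambda_0\in[1/n,1]$. Put $\lambda'=10^4\lambda_0$ and $\zeta=(I+Z/\lambda')^{-1/2}z/\sqrt t$.
> 4. Draw polynomially many matrices $G$ with independent standard Gaussian entries. Guess one of them, and one unit eigenvector $\phi$ among the top 50 of $Z_G=\tilde{\mathbb E}[(\zeta^TG\zeta)\zeta\zeta^T]$.
> 5. Denoise $Y_{H,C}$. Let $f$ be $\phi$ with its components along right singular vectors of singular value above $200t$ removed.
> 6. Guess $\langle f,x_C\rangle$ to within $1/n$. Output $Y_{P,C}f$ divided by this guess.

The analysis shows that the correlation of a discrete eigenvector with $x$ is essentially $0$, $\pm\frac12$ or $\pm1$. The value $\frac12$ does occur: with three groups, it is the correlation between $\mathbf 1_{S_1}-\mathbf 1_{S_2}$ and $\mathbf 1_{S_1}-\mathbf 1_{S_3}$. For this reason one run yields only a constant correlation.

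**Lemma 5** *There is a constant $K$ such that, with probability at least $0.99$ given any earlier history, and with the guide of Lemma 4 in step 1, some guesses in steps 2–4 give*
$$|\langle f,x_C\rangle|\ge\sqrt{qs}/100\qquad\text{and}\qquad\|w\|^2\le Ks,\quad\text{where }w=W_{P,C}f/\langle f,x_C\rangle .\tag{3}$$

Up to negligible errors, the output is then $x_P+w$. By Lemma 1, $w$ is symmetrically distributed, so averaging makes it small. This leads to Theorem 2.

## 7 Consequences and limits

The m-SSBM with noise level $\eta$ has $p=1$ and $\mu=2-3\eta$. It fixes the group sizes to be equal, which for constant $k$ is an event of probability $n^{-O(1)}$ in our model. Conditioning on it gives the following.

**Corollary 1** *Fix $k$, $\varepsilon>0$ and $\eta<2/3$, and let $\ell\ge n^{1/2+\varepsilon}$. W.h.p. the groups of the m-SSBM can be listed in polynomial time. This remains true if the edges at the neutral nodes are replaced by arbitrary ones, independent of the split of $S$. By trying all $k$-tuples from the list, one finds groups whose polarity (the objective of [17]) is at least that of the planted groups.*

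When all participants interact, the size of the network can be replaced by its degeneracy.

**Corollary 2** *Let $p=1$ and $\mu\ge\beta$, and suppose that every pair in $S$ is an edge with probability one. If the underlying unsigned graph has degeneracy at most $d$ and $\ell^2\ge(d+1)^{1+\varepsilon}$, then the groups can be listed in polynomial time with probability $1-d^{-\omega(1)}$.*

**Proof:** Condition on the unsigned graph, which is independent of the groups. The first participant in a degeneracy order, together with its later neighbors, forms a set of at most $d+1$ nodes that contains $S$. Apply Theorem 1 to the corresponding set of every node. $\square$

For two groups and random neutral edges of density $\Theta(p)$, the planted eigenvalue has order $p\ell$ and the noise has norm of order $\sqrt{pn}$. Theorem 1 thus loses only a factor $n^\varepsilon$ against the spectral threshold $p\ell^2\asymp n$. The next result shows that the exponent is right for $p=1$, and that the order of the moves matters.

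**Proposition 1** *Fix $\delta\in(0,1/2)$.*

*(a) A polynomial-time algorithm with the guarantee of Theorem 1 for $k=2$, $p=1$, $\mu=2$ and $|S|=\lceil n^{1/2-\delta}\rceil$ would find planted cliques of this size in $G(n,1/2)$.*

*(b) For infinitely many $n$ there is a distribution of $(A,S,x)$ with the following properties. We have $|S|\ge n^{1-\delta}$, the signs $x$ are uniform given $S$, and $A_{i,j}=x_ix_j$ for distinct $i,j\in S$. Moreover, $(Ax)_j=0$ for all $j\notin S$. Yet any list of $n^{o(\log n)}$ sets computed from $A$, in any amount of time, contains $S$ with probability $o(1)$.*

## 8 Conclusions and future work

We have shown that conflicting groups can be listed close to the spectral threshold even when an adversary chooses the participants and the behavior of all neutral nodes. What we need is that sides are then chosen uniformly at random, and that their effect is the same for all pairs and comparable to the edge density.

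Several questions remain. First, we do not know whether the edges *among* neutral nodes may depend on the labels, as they do in the Feige–Kilian model. Second, our use of symmetry requires equally likely groups. Third, we have not optimized the size of the list or removed the factor $n^\varepsilon$. Finally, it would be interesting to learn whether a single round of the sieve is useful on real networks.

## Broader Impact

This work is theoretical. Methods for locating conflicts can support the study of polarization, but they could also be used to infer affiliations that people have not disclosed.

---

# Supplementary material

## A Proofs of Lemmas 2 and 3

**Proof of Lemma 2:** W.h.p. $t=(1\pm o(1))qs$. There are at most $(n+1)^5$ products $f$, and their entries are bounded by $L^5$. The first claim follows from Hoeffding's inequality.

For coefficients $a=(a_f)$, let $f_a=\sum_fa_ff$. By linear programming duality, the largest feasible value of $\sum\omega_u$ is
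$$\min_a\ \sum_{u\in T}(1-x_uf_a(u))_++\tau\|a\|_1 .$$
Since $a=0$ gives at most $t$, we may restrict to $\|a\|_1\le t/\tau$. Let $\varphi$ be truncation to $[-1,1]$. We have $(1-y)_+\ge1-\varphi(y)$, and the right side lies in $[0,2]$. So the minimum is at least
$$t-2|(S\cap C)\setminus T|-\sup_{\|a\|_1\le t/\tau}\sum_{u\in S\cap C}x_u\varphi(f_a(u)).$$
The supremum is nonnegative and does not involve $T$. By contraction, its expectation is at most $(t/\tau)\,\mathbb E\max_f|\langle x_C,f\rangle|=O(t/\log^{3/2}n)$. Markov's inequality completes the proof. $\square$

**Proof of Lemma 3:** Let $D=q\sum_{\mathcal A}y_jy_j^T+n\log^2n\cdot I$, and let $X_j=(\mathbf 1_{j\in R}-q)D^{-1/2}y_jy_j^TD^{-1/2}$. Both $\|X_j\|$ and $\|\sum\mathbb EX_j^2\|$ are at most $L^2/\log^2n$. By matrix Bernstein, $\|\sum X_j\|\le1/2$ w.h.p. Then $\sum_Ry_jy_j^T+n\log^2n\cdot I\succeq D/2$. $\square$

## B Proof of Lemma 4

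**Proof:** We use induction on $h$. The case $h=0$ is trivial. Let $h\ge1$, so that $s\gamma^{12}\le m\le n$, and put $\delta'=\delta/6400$.

At the start of a round, let $T$ be the set of participants in the pool that are missed by the union of the earlier rounds of this call. The guide chooses the seeds uniformly, without replacement, among the nodes of $T$ that are still in the pool. If fewer than six remain, it chooses them uniformly from the pool. Exchanging twins does not change which nodes are missed. Hence, by induction, Lemma 1 applies both to a single round and to the whole call.

**Step 1: width.** W.h.p. $\mathcal T$ has width at most $m$. Let $\mathcal A$ be the set of pool nodes that it accepts after $C$ is drawn. Then $R$ is a $q$-sample of $\mathcal A$, and we apply Lemma 3 to the rows of $Y^\circ_{\mathcal A,N}$. Both $\nu^2$ and $n\log^2n$ are at most $(s/\gamma)^2$, so w.h.p.
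$$Y_{\mathcal A,N}^TY_{\mathcal A,N}\preceq O(m/q)\,Q .$$
Fix $J$, $a$ and a placement of seeds. As a function of the vector $y$ in slot $a$, we have $\Phi_J=y^TBy$ for some $B\succeq0$ with $\operatorname{tr}(BQ)=\Phi_{J\setminus\{a\}}$. Summing over $j\in\mathcal A$ gives at most $O(m/q)\Phi_{J\setminus\{a\}}$. So $O(m/(q\sqrt\gamma))$ nodes jump in this way. There are $O(1)$ placements and rounds, so the width is at most $m\gamma^{-1/3}=m_h$.

For the rest of the proof let $t=|S\cap C|$. Call a round *good* if all of the following hold:

* $\mathcal T$ has width at most $m$;
* each of $C$ and $H$ contains $(1\pm o(1))qs$ participants, of which $\mathcal T$ accepts at least 99%;
* the conclusion of Lemma 2 holds for $C$ and $H$;
* $\|E_{H,C}\|\le\nu$.

By Markov's inequality, $\mathcal T$ misses at most $s/200$ nodes with probability at least $31/32$. By Chernoff bounds, a round is then good with probability at least $1/2$. Steps 2–5 concern a good round. We write
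$$\hat Y=x_Rx_N^T+W_{R,N}+\Delta,\qquad\|\Delta\|\le2\nu .$$

**Step 2: the projection $F$ keeps $x_N$.** Apply Lemma 2 to $S\cap N$. This gives a neutral $z_0=\omega\circ x$ with $\|x_N-z_0\|^2\le\sum(1-\omega_u)\le0.02t+o(t)$. By (1),
$$\|\hat Yz_0\|\le s^{3/2}+\tau\sqrt n+2\nu\sqrt s\le2s^{3/2}.$$
So the component of $z_0$ along singular values above $s\gamma$ has norm at most $2\sqrt s/\gamma=o(\sqrt t)$.

Next apply Lemma 2 to $S\cap R$. This gives a neutral $z_1=\omega'\circ x$ with $\sigma=\sum\omega'_u\ge t/2$. We have
$$\|\hat Y^Tz_1-\sigma x_N\|\le\tau\sqrt n+2\nu\sqrt s .$$
The component of $\hat Y^Tz_1$ along singular values below $s/\gamma$, including the kernel, has norm at most $s^{3/2}/\gamma$. The same component of $x_N$ thus has norm $\tilde O(\sqrt s/\gamma)=o(\sqrt t)$. Together, these bounds give
$$\|x_N-Fx_N\|^2\le t/40.\tag{4}$$

**Step 3: the matrix $M$ keeps neutral vectors.** We claim that every neutral $z=\omega\circ x$ supported on $S\cap N$, with $0\le\omega\le1$, satisfies
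$$z^T\Sigma z\le\theta s.\tag{5}$$
Let $F'$ project onto the left singular vectors that correspond to $F$. Put $U=\hat YF=F'\hat Y$ and $U'=F'W_{R,N}$. The columns $U_u$ and $U'_u$ have norm at most $L\sqrt m$, and
$$U_u-U'_u=x_uF'x_R+F'\Delta_u,\qquad\|U\|,\|U'\|\le3s\gamma .$$
By the definition of $\Sigma$, we have $z^T\Sigma z=m^{-3}\|\sum_uz_uU_u^{\otimes3}\|^2$.

Each entry of $\sum_uz_u(W_{R,u})^{\otimes3}$ is at most $\tau$ in absolute value, and $F'^{\otimes3}$ is a contraction. Hence $\|\sum_uz_uU_u'^{\otimes3}\|\le\tau m^{3/2}$.

The difference $U_u^{\otimes3}-U_u'^{\otimes3}$ telescopes into three terms. Up to the order of the factors, each is $(U_u-U'_u)\otimes B_u\otimes D_u$ with $B,D\in\{U,U'\}$. Its two parts satisfy
$$\Big\|F'x_R\otimes\sum_uz_ux_uB_u\otimes D_u\Big\|\le\sqrt s\,\|B\|\Big(\sum_uz_u^2\|D_u\|^2\Big)^{1/2}\le3L\gamma s^2\sqrt m,$$
$$\Big\|\sum_uz_u(F'\Delta_u)\otimes B_u\otimes D_u\Big\|\le\|\Delta\|\Big(\sum_uz_u^2\|B_u\|^2\|D_u\|^2\Big)^{1/2}\le2L^2\nu m\sqrt s .$$
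Therefore
$$z^T\Sigma z\le\frac{s^3}m\cdot\tilde O\Big(\frac m{s^2}+\frac{\gamma^2s}m+\frac{\nu^2}{s^2}\Big)=\frac{s^3}m\cdot\tilde O(\gamma^{-10}),$$
which proves (5).

**Step 4: $\Gamma$ separates $x_N$ from typical rows.** By (4), the set $\{u\in S\cap N:x_u(Fx_N)_u\ge1/2\}$ omits at most $0.11t$ nodes of $S\cap C$. Lemma 2 gives a neutral $z=\omega\circ x$ on this set with $\sum\omega_u\ge t/2$. Let $\xi=(Fx_N)^{\circ3}$, so that $\langle\xi,z\rangle\ge t/16$. By Cauchy–Schwarz and (5),
$$\Gamma(x_N,\dots,x_N)=\xi^TM\xi\ge\frac{\langle\xi,z\rangle^2}{z^T(I+\Sigma/\theta)z}\ge\frac{t^2}{512s}=\Omega(s/\log^2n).\tag{6}$$
On the other hand, $FQF\preceq2U^TU/m$. So the entrywise product of three filtered Gaussians has covariance $(FQF)^{\circ3}\preceq8\Sigma$. Also $\|M\Sigma\|\le\theta$ and $\operatorname{tr}\Sigma\le L^6m$. Thus
$$\Phi_\emptyset\le64\operatorname{tr}(M\Sigma M\Sigma)\le64L^6\theta m=O(s^2\gamma^{-9}).\tag{7}$$

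**Step 5: a random node of $T$ jumps.** Take six distinct uniform nodes $i_1,\dots,i_6$ of $T\cap P$. Their labels, and their noise on $N$, have played no role in defining $T$ or $\Gamma$. Write their rows on $N$ as $y_a^\circ+e_a$, where $y_a^\circ=x_{i_a}x_N+W_{i_a,N}$. Let $\Phi^\circ_J$ denote $\Phi_J$ evaluated on $(y^\circ_a)_{a\in J}$.

The value $\Gamma(y_1^\circ,\dots,y_6^\circ)$ is a multilinear polynomial in the six labels, and its top coefficient is (6). Some labeling makes its absolute value at least this coefficient. That labeling occurs with probability $2^{-6}$, and we condition on it. By (7), $\Phi^\circ_{[6]}/\gamma^6>\Phi_\emptyset$. Hence a set $J$ that maximizes $\Phi_J^\circ/\gamma^{|J|}$ is nonempty, and
$$\Phi^\circ_{J'}\le\Phi^\circ_J/\gamma\qquad\text{for all }J'\subsetneq J.$$

We now add the noise. The $e_a$ are independent and centered, with covariance at most $(L^2/p)I\preceq Q$. For each $J'$, the quantity $\sqrt{\Phi_{J'}}$ is the norm of a multilinear map with values in a Hilbert space. Expand this map in the $y_a^\circ$ and $e_a$. A term with means in the slots $J''$ and noise in the slots $J'\setminus J''$ has expected squared norm at most $\Phi^\circ_{J''}$. This follows by replacing the noise vectors by $\mathcal N(0,Q)$ vectors, one at a time. Fix $a\in J$. We obtain
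$$\mathbb E\Big(\sqrt{\Phi_J}-\sqrt{\Phi^\circ_J}\Big)^2=O(\Phi_J^\circ/\gamma),\qquad\mathbb E\,\Phi_{J\setminus\{a\}}=O(\Phi_J^\circ/\gamma).$$
By Markov's inequality, w.h.p. $\Phi_J\ge\Phi_J^\circ/4>\sqrt\gamma\,\Phi_{J\setminus\{a\}}$. So $i_a$ has a jump when the other five nodes are the seeds.

The six nodes are exchangeable. Hence, with the guide's seeds, a uniform remaining node of $T$ jumps with probability at least $(2^{-6}-o(1))/6\ge1/400$.

**Step 6: both twins are caught.** Condition on the history before the round. For $j\in T$, let $\pi_j^\pm$ be the probability that $j$ stays in the pool and the round accepts its twin with label $\pm1$. A round is good with probability at least $1/2$, it removes $o(s)$ participants, and $\mathcal T$ misses at most $\delta's$ in expectation. Labels in the pool are uniform, so Step 5 gives
$$\sum_{j\in T}\frac{\pi_j^++\pi_j^-}2\ge\frac{|T|}{800}-2\delta's .$$
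This is trivial when $|T|\le\delta's$. By Lemma 1, $\pi_j^+=\pi_j^-$ for every $j$.

Let $X\le2|T|$ count the twins in the pool that all earlier rounds rejected. Every node of $T$ has such a twin. So the round decreases $X$ by at least $X/1600-2\delta's$ in expectation. After $r$ rounds,
$$\mathbb EX\le2s(1-1/1600)^r+3200\delta's+o(s)\le\delta s.\qquad\square$$

## C Proof of Lemma 5

**Proof:** Guess $t=|S\cap C|$. By Lemma 4, Markov's inequality and Chernoff bounds, the following hold with probability at least $0.995$:

* $|N|\le s\gamma^{12}$ and $|S\cap N|\ge(1-1/(100L))t$;
* each of $C$ and $H$ contains $(1\pm o(1))qs$ participants;
* $x_C$ is neutral, and the noise on $C\times C$ and on $H\times C$ has norm at most $\nu$.

Below, $x$ and $W$ are restricted to $C$ unless they carry subscripts. Let
$$c=\langle x,z\rangle/t,\qquad b=Wz/t,\qquad\lambda=\tilde{\mathbb E}c^2 .$$

**Step 1: $\lambda$ is not too small.** The point mass at $x$ is feasible for (2). Indeed, $\|\hat Yx-tx\|\le\tau\sqrt n+2\nu\sqrt t\le\kappa t^{3/2}$ by (1). Also, writing $x_N$ as $x$ minus its omitted entries,
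$$x_N^T\hat Y_{N,N}x_N\ge|S\cap N|^2-\tau t-t^2/100-2\nu t\ge t^2/2 .$$
Let $X=\tilde{\mathbb E}zz^T$ be optimal. The feasible set is convex, so $\langle X,xx^T\rangle_F\ge\|X\|_F^2$. The last constraint gives $\|X\|_F\ge t^2/(2L|N|)$. Therefore
$$\lambda\ge\frac{t^2}{4L^2|N|^2}\ge\frac{n^{-\varepsilon/50}}{\tilde O(1)}\gg\kappa.\tag{8}$$

**Step 2: the correlation is zero or large.** We first record a bound on pseudo-moments. For a monomial $g$ of degree at most 10, the identities of (2) give $g^2\pm g=(g^2\pm g)^2/2$ and $1-z_u^2=(1-z_u^2)^2$. Hence $|\tilde{\mathbb E}g|\le\tilde{\mathbb E}g^2$, and dropping a variable from $g$ cannot decrease $\tilde{\mathbb E}g^2$. Since $\|z\|^2=t$, it follows that for $d+d'\le10$ and any monomial $g$ of degree $d'$,
$$\sum_{u_1,\dots,u_d}|\tilde{\mathbb E}\,g\,z_{u_1}\cdots z_{u_d}|\le t^d.\tag{9}$$
In particular, a product of at most ten factors from among $c$, $b_u$ and $z_u$ has pseudo-expectation $O(1)$.

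Let $\psi(v)=v^3-v$, and define
$$\chi(c,b)=9c^2b-c(3b^2+8c^2-2),\qquad\Psi(c,b)=\chi(c,b)\,\psi(b+c).$$
Expanding gives the identity
$$\Psi(c,b)+\Psi(-c,b)=4c^2(1-c^2)(4c^2-1).$$
The part of $\Psi$ that is odd in $c$ is a fixed combination of monomials $c^ib^d$, with $d\le5$ and $i+d\le6$. By neutrality, the polynomial $\sum_ux_ub_u^d$ is a sum of terms $z_{u_1}\cdots z_{u_d}$ with coefficients at most $\tau/t^d$ in absolute value. So (9) gives $|\tilde{\mathbb E}\,c^i\sum_ux_ub_u^d|\le\tau$. Consequently,
$$\tilde{\mathbb E}\sum_{u\in S\cap C}\Psi(x_uc,b_u)=2t\,\tilde{\mathbb E}\big[c^2(1-c^2)(4c^2-1)\big]+O(\tau).\tag{10}$$

To bound the left side, put $v=cx+b=Y^\circ_{C,C}z/t$. By (1) and (2),
$$\tilde{\mathbb E}\|v-z\|^2\le2\kappa^2t+8\nu^2/t\le3\kappa^2t .$$
Since $\psi(z_u)=0$, we may replace $\psi(v_u)$ by $(v_u-z_u)(v_u^2+v_uz_u+z_u^2-1)$. Cauchy–Schwarz and (9) then show that the left side of (10) is $O(\kappa t)$. Also $\tau/t=O(\kappa)$, because $s\ge\sqrt n$ and $\varepsilon\le1/2$. Thus
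$$5\,\tilde{\mathbb E}c^4=\lambda+4\,\tilde{\mathbb E}c^6+O(\kappa),$$
and (8) gives $\tilde{\mathbb E}c^4\ge\lambda/6$.

**Step 3: rounding.** Guess $\lambda_0\in[\lambda,2\lambda)$. Let $\bar x=x/\sqrt t$ and $\tilde x=(I+Z/\lambda')^{1/2}\bar x$. Then
$$\langle\tilde x,\zeta\rangle=c,\qquad\tilde{\mathbb E}\zeta\zeta^T\preceq\lambda'I,\qquad\|\tilde x-\bar x\|^2\le\bar x^TZ\bar x/\lambda'\le10^{-4}.$$
Moreover, $1-\|\zeta\|^2$ is a sum of squares modulo the identities of (2). The matrix $B=\tilde{\mathbb E}[c^2\zeta\zeta^T]$ is therefore positive semidefinite, with $\operatorname{tr}B\le\lambda$. Since $\tilde x^TB\tilde x=\tilde{\mathbb E}c^4\ge\lambda/6$, we get $\bar x^TB\bar x\ge\lambda/10$.

Write $Z_G=\sum_{i,j}G_{i,j}B_{ij}$, where $B_{ij}=\tilde{\mathbb E}[\zeta_i\zeta_j\zeta\zeta^T]$. For a unit vector $y$,
$$\sum_{i,j}\|B_{ij}y\|^2=\big\|\tilde{\mathbb E}\langle y,\zeta\rangle\zeta^{\otimes3}\big\|^2 .$$
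Take a unit tensor of order three, viewed as a matrix $D$ with $\|D\|_F=1$. Then
$$\big(\tilde{\mathbb E}\langle y,\zeta\rangle\langle D\zeta,\zeta\otimes\zeta\rangle\big)^2\le\tilde{\mathbb E}\langle y,\zeta\rangle^2\cdot\tilde{\mathbb E}\|D\zeta\|^2\le\lambda'^2 .$$
Here we used that $\|D\zeta\|^2\|\zeta\|^4-\langle D\zeta,\zeta\otimes\zeta\rangle^2$ is a sum of squares. So $\|\sum B_{ij}^2\|\le\lambda'^2$, and $\mathbb E\|Z_G\|\le\lambda'\sqrt{2\log2n}$.

Decompose $G=g\,\tilde x\tilde x^T/\|\tilde x\|^2+G^\perp$, with $g$ standard Gaussian and independent of $G^\perp$. Then $Z_G=gB/\|\tilde x\|^2+Z_{G^\perp}$. By the inequalities of Jensen and Markov, $\|Z_{G^\perp}\|\le2\lambda'\sqrt{2\log2n}$ with probability at least $1/2$. Independently, $g$ exceeds any given constant multiple of $\sqrt{\log n}$ with probability $n^{-O(1)}$. So w.h.p. one of the sampled matrices has a positive multiple $B'$ of $Z_G$ with $\|B'-B\|\le\lambda/100$.

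For this matrix, $\|B'\|\le1.01\lambda$ and $\bar x^TB'\bar x\ge0.09\lambda$, and its 51st eigenvalue is at most $0.03\lambda$. Hence the projection of $\bar x$ onto the top 50 eigenvectors has squared norm at least $0.05$. One of them satisfies $|\langle\phi,x\rangle|\ge\sqrt t/32$.

**Step 4: extension to the pool.** The denoised block of $Y_{H,C}$ maps $x$ to a vector of norm at most $2t^{3/2}$. So the component of $x$ along singular values above $200t$ has norm at most $\sqrt t/100$. This gives $|\langle f,x\rangle|\ge\sqrt t/50$.

Also $\|Y^\circ_{H,C}f\|\le200t+2\nu$. Lemma 3 bounds the whole quadratic form, so it applies although $f$ depends on $H$. W.h.p. it gives $\|Y^\circ_{P,C}f\|^2=O(t^2/q)=O(ts)$. Since $Y^\circ_{P,C}f/\langle f,x\rangle=x_P+w$, we conclude that $\|w\|^2=O(s)$. $\square$

## D Proof of Theorem 2

**Proof:** We first analyze steps 2 and 3 of Algorithm 1 when they are run on a whole instance with at most $n$ nodes. We claim that with probability at least $1/2$, some guesses give a vector $\hat x$ with
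$$\|\hat x-x\|_1\le s/(100L).\tag{11}$$

Run Estimate $r$ times. In each run, the guide takes the first guesses in steps 2–4 that satisfy (3), if there are any, and we call the run successful. Condition (3) is unaffected by negating the labels of the nodes removed in the run. So Lemma 1 applies, and this negation preserves $f$ and negates $w$.

Let $w^{(i)}$ be the vector $w$ of run $i$, extended by zeros, and let $w^{(i)}=0$ if the run fails. Given the past, $w^{(i)}$ is symmetrically distributed. Hence
$$\textstyle\mathbb E\|\sum_iw^{(i)}\|^2=\sum_i\mathbb E\|w^{(i)}\|^2\le Krs .$$
By Lemma 5 and Markov's inequality, with probability at least $0.8$ there are at least $r/2$ successful runs and $\|\sum_iw^{(i)}\|^2\le10Krs$.

In a successful run, the noise changes the output by at most $100\nu/\sqrt{qs}=o(\sqrt s)$ in norm, and the error in the last guess is negligible. So on the final pool, the average of the successful outputs is within squared distance $40Ks/r+o(s)$ of $x$. Rounding gives an $\ell_1$ error of at most eight times this quantity, and only $o(s)$ participants have been removed. For a large constant $r$, we obtain (11).

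Now consider the batches. With probability $1-n^{-\omega(1)}$, each of them contains $s'=(1\pm o(1))s/\lceil\log^2n\rceil$ participants. Each is then an instance of the theorem with $\varepsilon/2$ in place of $\varepsilon$, and we run it with these parameters, trying all values of $s'$. Given the split, the batches are independent. So, except with probability $2^{-\log^2n}$, some batch $V'$ yields a vector $\hat x$ that satisfies (11) with $s'$ in place of $s$. Take the first such batch and vector.

For $j\notin V'$, we have
$$Y_{j,V'}\hat x=x_j\langle x_{V'},\hat x\rangle+W_{j,V'}x_{V'}+W_{j,V'}(\hat x-x_{V'})+E_{j,V'}\hat x .$$
The first term is within $s'/100$ of $x_js'$, and the third is at most $s'/100$ in absolute value. By Hoeffding's inequality and a union bound over batches, the second is at most $s'/10$ except with probability $ne^{-\Omega(s')}$. Given the labels, the noise between batches is independent of $\hat x$. By Bernstein's inequality, the fourth term is at most $s'/10$ except with probability $e^{-\Omega(ps')}$, and $ps'\ge n^{\varepsilon/2}$.

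Thus rounding $Y_{j,V'}\hat x/s'$ gives $x_j$ for all $j\notin V'$. The same two inequalities show that, for all $j\in V'$, rounding $Y_{j,V\setminus V'}\,x_{V\setminus V'}/|S\setminus V'|$ gives $x_j$.

The recursion of Sieve has constant depth and branching. The algorithm therefore makes $O(1)$ guesses per batch, and runs in polynomial time. $\square$

## E Proof of Proposition 1

**Proof:** (a) Encode a planted clique instance as a $\pm1$ matrix. Multiply row and column $i$ by an independent uniform sign $d_i$. The entries within the clique become $d_id_j$, and all others remain independent and uniform. This is our model, with the clique split into two groups by $d$. The clique is the union of two listed sets.

(b) Let $V=\mathbb F_2^{2a}\times[b]$ with $b=\lceil2^{a(1/\delta-2)}\rceil$, so that $a=\Theta(\log n)$ and $2^a\le n^\delta$. Let $[u,v]$ be the standard symplectic form applied to the first components of $u$ and $v$. For $u\ne v$ set
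$$A_{u,v}=d_ud_v(-1)^{[u,v]},$$
where the $d_u$ are independent uniform signs. Independently, choose a uniform subspace $\Lambda\subseteq\mathbb F_2^{2a}$ that equals its own symplectic complement. Put $S=\Lambda\times[b]$, and let $x=d$ on $S$.

Then $|S|=n/2^a\ge n^{1-\delta}$, and $A_{u,v}=x_ux_v$ within $S$. For $v\notin S$ we have $(Ax)_v=d_v\sum_{u\in S}(-1)^{[u,v]}=0$. Finally, $S$ is independent of $A$, and it is uniform over $\prod_{i=1}^a(2^i+1)\ge2^{a^2/2}=n^{\Omega(\log n)}$ possibilities. $\square$
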